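\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hom}{\operatorname{\mathcal{H}om}}
\newcommand{\checks}{\stackrel{?}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Low-Degree Black Box Certificates for the Minimal Polynomial, the
Determinant and the Rank\\ Need Interaction to Run in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

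\begin{document}
\maketitle

\begin{abstract}
The minimal polynomial, the determinant and the rank of a sparse $n\times n$
matrix have interactive black box certificates that are verified in essentially
linear time. Without interaction or cryptography, the best known cost for the
first two problems is about $n^{3/2}$. We prove that such a gap is unavoidable
when the Verifier's tests have low degree in the entries of the matrix. Our
bounds concern public-coin protocols that are correct for all matrices over an
algebraically closed field, of any characteristic.

With tests of degree $D$, a single Prover message that certifies the minimal
polynomial has at least $n(n+3)/(2D+2)$ field elements. A Verifier who makes $Q$
matrix-vector products and processes their results linearly, as in the known
certificates, has $D\le Q$. For such Verifiers the exponent $3/2$ is therefore
optimal. For the determinant and the rank, and $D\le n/2$, non-interactive
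certificates need $\Omega(n^2/D^2)$ elements. They need $\Omega(n^2/D)$ if they
remain sound over the dual numbers, and this is attained for the determinant. We
also bound the product of the message lengths in interactive protocols for the
minimal polynomial and the determinant.
\end{abstract}

\section{Introduction}

Let $A$ be an $n\times n$ matrix over a field, given by a black box that returns
$Ax$ or $A^Tx$ for a cost of $\mu$ field operations, with $n\le\mu\le 2n^2$.
Wiedemann's method~\cite{Wie86} finds its minimal polynomial or its determinant
with $O(n)$ such products. A certificate allows a Verifier, Victor, to check a
result announced by a Prover, Peggy, for much less.

Dumas, Kaltofen, Thom\'e and Villard~\cite{DKTV16} showed that one product and
$O(n)$ further operations suffice. Peggy commits to a rational function, Victor
names a point, and Peggy solves a linear system at that point. Dumas and
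Kaltofen~\cite{DK14} had obtained a comparable cost for the rank. All these
certificates are interactive. The Fiat-Shamir heuristic~\cite{FS86} removes the
interaction under cryptographic assumptions, and doing without these assumptions
is called a fundamental open problem in~\cite{DK14}. For the minimal polynomial
and the determinant, the best unconditional non-interactive certificate known to
us is that of Dumas, Kaltofen and Thom\'e~\cite{DKT16}; see also
\cite[\S3.5]{Dum18}. It costs $O(n\sqrt\mu)$, that is $O(n^{3/2})$ when
$\mu=O(n)$.

We show that Verifiers of the kind used in these works cannot close this gap. In
each of them Victor is \emph{linear}: he never multiplies together two values
derived from black box outputs, and never divides by such a value. After $Q$
products, everything he tests is then a polynomial of degree at most $Q$ in the
entries of~$A$. Our lower bounds depend only on this degree, which we call~$D$.
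They allow any preconditioners and projections, and any amount of computation on
Peggy's messages. The results are as follows.

\begin{itemize}
\item \emph{Minimal polynomial.} If Peggy speaks once, she must send
$\Omega(n^2/D)$ field elements, even when Victor may first send her a random
challenge (Theorem~\ref{thm:minpoly}). For a linear Victor the total cost is at
least $n\sqrt\mu$, which matches~\cite{DKT16}.

\item \emph{Determinant and rank.} For $D\le n/2$, a non-interactive certificate
of mere non-singularity needs $\Omega(n^2/D^2)$ elements
(Theorem~\ref{thm:det}). A linear Victor thus spends $\Omega(n^{4/3})$
operations. For linear black box Verifiers, this answers the question
of~\cite{DK14} on the rank in the negative.

\item \emph{Determinant and rank, with first order soundness.} If the certificate
also remains sound over the dual numbers, then the bound becomes $\Omega(n^2/D)$
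(Theorem~\ref{thm:first}). This is tight for the determinant.

\item \emph{Several messages.} The bounds of Theorems~\ref{thm:minpoly}
and~\ref{thm:det} for the minimal polynomial and the determinant apply to
$\prod_i(h_i+1)$, where the $h_i$ are the lengths of Peggy's messages. Among
protocols of degree~$1$ with linear communication, those of~\cite{DKTV16}
therefore have the fewest Prover messages, namely two. For two messages their
communication is optimal up to a constant (Corollary~\ref{cor:two}).
\end{itemize}

Besides the degree, three hypotheses are used. Victor's messages are public
random elements. The protocol is correct over an algebraically closed field, as
is any protocol designed for an abstract field. Finally, the protocol is correct
for all matrices, so that sparsity only makes the black box cheap. We prove
nothing about protocols whose correctness relies on sparsity.

We know of no earlier superlinear lower bound for these certificates. Lower
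bounds on matrix-vector products such as~\cite{SWYZ19} do not involve a Prover.
The standard bounds for Merlin-Arthur communication~\cite{Kla03} say at best that
the proof length times the communication is of the order of the input size $n^2$.
Simulating one product takes $n$ elements of communication, so this route gives
only (proof length)${}\times Q=\Omega(n)$, which does not exclude linear time.

Our argument is geometric. The matrices accepted with one short certificate form
a set of small codimension that is defined by equations of low degree. Such a set
contains many lines and planes, and there are too few lines on which the spectrum
is constant, and too few planes on which the determinant is constant. For $D=1$
the classical result of this type is Gerstenhaber's bound on linear spaces of
nilpotent matrices~\cite{Ger58}. Our count of lines and planes uses the dimension
of the variety of nilpotent pencils, found over $\mathbb C$ by Charbonnel and
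Moreau~\cite{CM09}. The use of gradients in Section~\ref{sec:first} is inspired by
Kumar's lower bound for branching programs~\cite{Kum19}. A related but different
question, that of writing the determinant as a sum of few products of forms of
lower degree, is studied in~\cite{CZ26}.

Section~\ref{sec:model} defines the model and extracts a large set of matrices
from any protocol. Section~\ref{sec:pencils} counts pencils.
Sections~\ref{sec:minpoly} and~\ref{sec:det} apply this count to lines and to
planes. Section~\ref{sec:first} obtains the stronger bound for the determinant and
the rank by a degeneration argument. Section~\ref{sec:upper} recalls the matching
certificate and compares the costs.

\section{Certificates of degree $D$}\label{sec:model}

Throughout, $\K$ is an algebraically closed field, $n\ge2$, $D\ge1$ and
$M_n=\K^{n\times n}$. Codimensions are taken in $M_n$, and topological terms refer
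to the Zariski topology.

\begin{definition}\label{def:protocol}
A \emph{protocol with $k$ Prover messages} is an exchange
$\rho_0,\pi_1,\rho_1,\dots,\pi_k,\rho_k$. Peggy chooses $\pi_i\in\K^{h_i}$. Each
$\rho_i$ is a public tuple, possibly empty, of independent uniform samples from a
finite set $S\subset\K$. The message $\pi_1$ determines Peggy's \emph{claim}
through field operations and zero tests. Victor decides according to a Boolean
combination of finitely many polynomial equations $g(A,\pi,\rho)=0$, which do not
depend on~$S$.

The protocol has \emph{degree $D$} if each $g$ has total degree at most $D$ in the
entries of $A$. It is \emph{non-interactive} if $k=1$ and $\rho_0$ is empty. It is
\emph{complete and sound} if, for every sufficiently large $S$ and every
$A\in M_n$, Peggy can have the true claim accepted with probability at least
$2/3$, and can have a false claim accepted with probability at most $1/3$.
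\end{definition}

The number of equations and their degrees in $\pi$ and $\rho$ are unrestricted.
Suppose that Victor is an algebraic computation tree with access to the black box.
Call a value \emph{dependent} if it is computed from a black box output.

\begin{lemma}\label{lem:degree}
Suppose that Victor makes at most $Q$ products by $A$ or $A^T$, never divides by a
dependent value, and nests multiplications of two dependent values to depth at
most $\Delta$. Then the protocol has degree $2^\Delta Q$. In particular a linear
Victor ($\Delta=0$) has degree $Q$.
\end{lemma}
\begin{proof}
By induction, a value computed after $q$ products, at nesting depth $\delta$, is a
polynomial of degree at most $2^\delta q$ in $A$. Its coefficients are rational in
$(\pi,\rho)$, and we clear their denominators in each test.
\end{proof}

We first eliminate probabilities. For a constructible condition $\Phi(x,\rho)$,
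write $\forall^*\rho\,\Phi$ when the set of $\rho$ that satisfy it is dense. If
$\Phi$ is a Boolean combination of equations $g=0$, then $\forall^*\rho\,\Phi$ is
the same combination of the conditions ``all coefficients of $g$, as a polynomial
in $\rho$, vanish at $x$''. Hence $\forall^*$ preserves constructibility and the
degree in $A$, it commutes with negation, and two consecutive $\forall^*$ merge
into one. By the DeMillo-Lipton/Schwartz/Zippel lemma, $\Phi(x,\rho)$ and
$\forall^*\rho\,\Phi$ have the same truth value except with probability
$O(1/|S|)$, uniformly in $x$. By Chevalley's theorem, $\exists$ also preserves
constructibility.

Applying $\forall^*\rho_k$ to Victor's decision gives a Boolean combination $\Psi$
of equations of degree at most $D$ in $A$. Let $\G$ be the finite set of their
polynomials. From now on, \emph{accepted} means that $\Psi$ holds. Let
$T(A,\pi_1)$ be one of the two conditions ``the claim is true'' and ``the claim is
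false''. By backward induction on the messages, Peggy's best probability of
satisfying $T$ and convincing Victor tends to $1$ as $|S|$ grows if
\begin{equation}\label{eq:game}
\forall^*\rho_0\ \exists\pi_1\ \cdots\ \forall^*\rho_{k-1}\ \exists\pi_k\quad
(T\wedge\Psi),
\end{equation}
and tends to $0$ otherwise. For a complete and sound protocol, \eqref{eq:game}
thus holds for every $A$ with the first choice of $T$, and for no $A$ with the
second.

\begin{definition}
A \emph{cell of degree $D$} is a non-empty subset of $M_n$ defined by finitely many
equations $g=0$ of degree at most $D$ and finitely many polynomial inequations
$q\ne0$. It is \emph{strict} if the inequations also have degree at most $D$.
\end{definition}

\begin{lemma}\label{lem:cell}
Consider a complete and sound protocol of degree $D$, and let
$h=\prod_{i=1}^k(h_i+1)-1$.
\begin{enumerate}
\item[(i)] Suppose that it is non-interactive, and let $R\subseteq M_n$ be non-empty
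and locally closed. There exist a message $\pi$ and a strict cell $X$ of degree $D$
that meets $R$, with $\dim(X\cap R)\ge\dim R-h$, such that $(A,\pi)$ is accepted for
every $A\in X$. The cell is defined by prescribing which of the $g(\cdot,\pi)$,
$g\in\G$, vanish.
\item[(ii)] In all cases, there is a cell of degree $D$ and codimension at most $h$,
made of non-singular matrices, on which the certified result is constant.
\end{enumerate}
\end{lemma}

The proof of (ii) is the collapse of rounds of Babai and Moran~\cite{BM88}, with a
dimension count in the manner of Koiran~\cite{Koi97} in place of the union bound.

\begin{proof}
(i) The accepted pairs in $R\times\K^h$ form a constructible set that projects onto
$R$. Its dimension is at least $\dim R$, so its fiber over some $\pi$ is non-empty
and has dimension at least $\dim R-h$. Partition this fiber according to which
$g(\cdot,\pi)$ vanish, and take a part of largest dimension. Every matrix with that
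vanishing pattern is accepted with $\pi$.

(ii) For a constructible condition $\Phi$ on $\pi\in\K^m$, $\rho\in\K^\ell$ and
other parameters,
\begin{equation}\label{eq:swap}
\exists\pi\ \forall^*\rho\ \Phi(\pi,\rho)
\quad\Longleftrightarrow\quad
\forall^*(\rho^{(0)},\dots,\rho^{(m)})\ \exists\pi\
\bigwedge_{j=0}^m\Phi(\pi,\rho^{(j)}).
\end{equation}
The direct implication is clear. If the left side fails, then each $\pi$ allows a
set of $\rho$ of dimension less than $\ell$. The tuples allowed by some $\pi$ then
form a set of dimension at most $m+(m+1)(\ell-1)<(m+1)\ell$, so the right side
fails too.

Apply \eqref{eq:swap} to $\exists\pi_{k-1}\forall^*\rho_{k-1}$ in \eqref{eq:game}.
The last two messages become one, which consists of $\pi_{k-1}$ and $h_{k-1}+1$
copies of $\pi_k$ and has length $(h_{k-1}+1)(h_k+1)-1$. Repeating this turns
\eqref{eq:game} into $\forall^*\rho\,\exists\pi\,(T\wedge\Psi')$ with $\pi\in\K^h$.
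The message $\pi_1$ is never copied. The condition $\Psi'$ is a conjunction of
copies of $\Psi$, so it still has degree $D$, and it does not depend on~$T$.

Call $(A,\rho)$ good if some $\pi$ satisfies $\Psi'$ and every such $\pi$ carries
the true claim. The good pairs form a constructible set with a dense fiber over
each $A$, so they contain a non-empty open set. We can therefore fix $\rho$ and a
non-zero multiple $q$ of the determinant such that $(A,\rho)$ is good on
$R=\{q\ne0\}$. The argument of (i), applied to $\Psi'$, gives a cell $X\cap R$ with
the required properties.
\end{proof}

The proof of (ii) uses completeness and soundness only on a non-empty open set of
matrices.

\section{Pencils with a prescribed determinant}\label{sec:pencils}

For $(E_1,E_2)\in M_n^2$ let
\[
\chi(E_1,E_2)=\det(I_n+\tau_1E_1+\tau_2E_2)\in\K[\tau_1,\tau_2].
\]
The fiber $\chi^{-1}(1)$ is the variety of nilpotent pencils.

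\begin{lemma}\label{lem:pencils}
Every fiber of $\chi$ has dimension at most $2n^2-n(n+3)/2$.
\end{lemma}

Over $\mathbb C$ this follows from~\cite[Theorem~1]{CM09}. We claim no novelty for
it, but we include a proof because we need every characteristic. The method, a
count of invariant flags, is familiar from the study of nilpotent Higgs
bundles~\cite{CL16}.

\begin{proof}
The non-constant coefficients of $\chi$ are forms of positive degree in
$(E_1,E_2)$. So the points at infinity of any fiber are directions of the cone
$\chi^{-1}(1)$, and it suffices to treat this cone. Let $L$ be the function field
of one of its components, and let $(E_1,E_2)$ be the generic point. As $\K$ is
perfect, the dimension of the component is $\dim_L\operatorname{Der}_\K(L)$.

\smallskip\noindent\emph{An invariant flag.}
On $\PP^1_L$ let $\V=\OO^n$, and consider the nilpotent map
$\phi=\tau_1E_1+\tau_2E_2:\V\to\V(1)$. We construct subbundles
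$0=\V_0\subset\dots\subset\V_n=\V$ with $\phi(\V_i)\subseteq\V_{i-1}(1)$. Given
$\V_{i-1}$, the kernel $\mathcal K_i$ of the map induced by $\phi$ on
$\V/\V_{i-1}$ is a non-zero subbundle. Split it as a sum of line bundles, let
$\mathcal L_i$ be a summand of largest degree, and let $\V_i$ be the preimage of
$\mathcal L_i$. Let $\fg=\Hom(\V,\V)$, let $\fb\subset\fg$ consist of the
endomorphisms that preserve each $\V_i$, and let $\fn\subset\fb$ consist of those
that send each $\V_i$ into $\V_{i-1}$. Since $[\fb,\phi]\subseteq\fn(1)$, there is an
$L$-linear map
\[
\Theta:H^0(\fg(1))\oplus H^0(\fg/\fb)\longrightarrow H^0((\fg/\fn)(1)),
\qquad(\psi,\xi)\longmapsto\psi-[\xi,\phi].
\]

\smallskip\noindent\emph{Derivations inject into $\ker\Theta$.}
Let a derivation $\partial$ of $L/\K$ act on the coefficients of polynomials. On
each of the two standard charts of $\PP^1_L$, write $\phi=UNU^{-1}$, where $U$ is a
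unimodular basis adapted to the flag and $N$ is strictly upper triangular. Put
$\xi=(\partial U)U^{-1}$. Multiplying $U$ on the right by an invertible upper
triangular matrix changes $\xi$ by a section of $\fb$. So $\xi$ defines an element
of $H^0(\fg/\fb)$. From $\partial\phi=[\xi,\phi]+U(\partial N)U^{-1}$ we get
$(\partial\phi,\xi)\in\ker\Theta$. This assignment is $L$-linear. It is injective
because the entries of $E_1$ and $E_2$ generate $L$.

\smallskip\noindent\emph{The map $\Theta$ is onto.}
Since $H^1(\fg(1))=0$, the cokernel of the restriction of $\Theta$ to the first
summand is $H^1(\fn(1))$. Since $H^1(\fg)=0$, the connecting map
$H^0(\fg/\fb)\to H^1(\fb)$ is onto. So the cokernel of $\Theta$ is that of the map
$H^1(\fb)\to H^1(\fn(1))$ induced by $\beta\mapsto[\beta,\phi]$. On a curve $H^1$ is
right exact, so this cokernel is $H^1(\mathcal C)$, where $\mathcal C$ is the
cokernel of the sheaf map $\fb\to\fn(1)$.

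Filter $\fb$ and $\fn$ by the condition that the image lies in $\V_i$. If $\beta$
has its image in $\V_i$, then $\phi\beta$ has its image in $\V_{i-1}(1)$. The $i$-th
graded map is therefore
\[
\Hom(\V/\V_{i-1},\mathcal L_i)\longrightarrow\Hom(\V/\V_i,\mathcal L_i(1)),
\qquad\beta\longmapsto\beta\phi .
\]
Let $\mathcal C_i$ be its cokernel. The kernel of
$\phi:\V/\V_i\to(\V/\V_{i-1})(1)$ is $\mathcal K_i/\mathcal L_i$, so $\mathcal C_i$
modulo torsion is $\Hom(\mathcal K_i/\mathcal L_i,\mathcal L_i(1))$. By the choice
of $\mathcal L_i$, this is a sum of line bundles of positive degrees. Hence $H^1$
vanishes on $\mathcal C_i$ and on all its quotients. The sheaf $\mathcal C$ has a
filtration whose graded pieces are such quotients, so $H^1(\mathcal C)=0$.

\smallskip\noindent\emph{The count.}
The bundles $\fg/\fb$ and $\fg/\fn$ have ranks $\nu=n(n-1)/2$ and $\nu+n$. They have
the same degree $e$, because $\fb/\fn\cong\OO^n$. They are quotients of a trivial
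bundle, so $H^1(\fg/\fb)=H^1((\fg/\fn)(1))=0$. By the Riemann-Roch formula,
\[
\dim\ker\Theta=2n^2+(e+\nu)-\bigl(e+2(\nu+n)\bigr)=2n^2-n(n+3)/2.\qedhere
\]
\end{proof}

\section{A lower bound for the minimal polynomial}\label{sec:minpoly}

Equations of degree $D$ that hold at $D+1$ points of a line hold on the whole
line. This produces many lines in any large cell, however numerous its equations
are. The same is true of planes.

\begin{lemma}\label{lem:flats}
Let $X$ be a cell of degree $D$, and let $A$ lie on a component of $X$ of
codimension $\kappa$. Let $\mathcal F_m(A)$ be the set of
$(E_1,\dots,E_m)\in M_n^m$ such that the equations of $X$ vanish at
$A+\sum_i\tau_iE_i$ for all $\tau\in\K^m$. Then
\[
\dim\mathcal F_m(A)\ \ge\ mn^2-\Bigl(\tbinom{D+m}{m}-1\Bigr)\kappa .
\]
\end{lemma}
\begin{proof}
Choose distinct elements $t_0=0,t_1,\dots,t_D$ of $\K$. Let $\Lambda$ be the set of
the $\binom{D+m}{m}$ points $(t_{i_1},\dots,t_{i_m})$ with $i_1+\dots+i_m\le D$. By
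Newton interpolation, a polynomial of degree at most $D$ that vanishes on $\Lambda$
is zero.

Let $Y$ be the closure of the component, and let $s=|\Lambda|-1$. The map
\[
(E_1,\dots,E_m)\longmapsto
\Bigl(A+\sum_i\tau_iE_i\Bigr)_{\tau\in\Lambda\setminus\{0\}}
\]
embeds $M_n^m$ as an affine subspace of $M_n^s$. This subspace meets $Y^s$ at
$(A,\dots,A)$. By the affine dimension theorem~\cite[I.7.1]{Har77}, the
intersection has dimension at least $mn^2-s\kappa$. For a tuple in the
intersection, the equations of $X$ vanish at $A+\sum_i\tau_iE_i$ for all
$\tau\in\Lambda$, hence for all $\tau$.
\end{proof}

\begin{proposition}\label{prop:spectrum}
If the matrices of a cell of degree $D$ have only finitely many characteristic
polynomials, then the cell has codimension at least
\[
\kappa_{\mathrm{min}}=\frac{n(n+3)}{2(D+1)}.
\]
\end{proposition}
\begin{proof}
Take a component of codimension $\kappa$. Let $\mathcal F$ be the set of pairs
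$(A,E)$ with $A$ in this component and $E\in\mathcal F_1(A)$. It is locally closed,
and Lemma~\ref{lem:flats} gives
\[
\dim\mathcal F\ge(n^2-\kappa)+(n^2-D\kappa).
\]
Let $(A,E)\in\mathcal F$. The inequations of the cell hold at $A$, so $A+\tau E$
lies in the cell for all but finitely many $\tau$. The coefficients of its
characteristic polynomial are then polynomials in $\tau$ that take finitely many
values, so they are constant. This gives $\chi(A,E)=\det(I_n+\tau_1A)$. Thus
$\mathcal F$ lies in finitely many fibers of $\chi$, and Lemma~\ref{lem:pencils}
yields $(D+1)\kappa\ge n(n+3)/2$.
\end{proof}

When $D$ divides $n$, the cell $\{A^D=0\}$ has codimension $n^2/D$. The proposition
is then sharp within a factor $2(D+1)/D$.

\begin{theorem}\label{thm:minpoly}
Every complete and sound protocol of degree $D$ over $\K$ for the minimal
polynomial, or for the characteristic polynomial, satisfies
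\[
\prod_{i=1}^k(h_i+1)-1\ \ge\ \frac{n(n+3)}{2(D+1)} .
\]
In particular a single Prover message has at least $n(n+3)/(2D+2)$ elements,
whether or not a challenge precedes it.
\end{theorem}
\begin{proof}
Only finitely many characteristic polynomials are compatible with a given minimal
polynomial. Apply Proposition~\ref{prop:spectrum} to the cell of
Lemma~\ref{lem:cell}(ii).
\end{proof}

By the observation after Lemma~\ref{lem:cell}, the theorem remains true if the
protocol only has to handle matrices whose minimal polynomial has degree~$n$.

\section{A lower bound for the determinant and for non-singularity}\label{sec:det}

Lines do not suffice for the determinant. It is constant on $A+\tau E$ as soon as
$A^{-1}E$ is nilpotent, which imposes only $n$ conditions. We therefore use planes.

\begin{proposition}\label{prop:det}
Let $X$ be a cell of degree $D$ made of non-singular matrices.
\begin{enumerate}
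\item[(i)] If the determinant is constant on $X$, then
$\codim X\ge\kappa_{\det}=\dfrac{n(n+3)}{D(D+3)}$.
\item[(ii)] If $X$ is strict, then
$\codim X\ge\kappa_{\mathrm{ns}}=\dfrac{n(n-D)}{D(D+3)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $A$ on a component of codimension $\kappa$. By Lemma~\ref{lem:flats},
\begin{equation}\label{eq:planes}
\dim\mathcal F_2(A)\ge2n^2-\kappa D(D+3)/2 .
\end{equation}
For $(E_1,E_2)\in\mathcal F_2(A)$ put
\[
p=\det(A+\tau_1E_1+\tau_2E_2)/\det A=\chi(A^{-1}E_1,A^{-1}E_2).
\]
The inequations of $X$ restrict to non-zero polynomials on this plane, because
they hold at $A$.

In case (i), a dense subset of the plane lies in $X$, so $p=1$. Comparing
\eqref{eq:planes} with Lemma~\ref{lem:pencils} gives the bound.

In case (ii), suppose that $p$ has an irreducible factor of degree greater than
$D$. This factor divides none of the restricted inequations, so it has a zero at
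which none of them vanishes. That zero is a singular matrix in $X$, a
contradiction. Hence $p$ is a product of polynomials with constant term $1$ and
degrees $d_i\le D$, where $\sum d_i\le n$. Such products form a constructible set
whose dimension is at most the largest value of $\sum d_i(d_i+3)/2$, hence at most
$n(D+3)/2$. Lemma~\ref{lem:pencils} gives
\[
\dim\mathcal F_2(A)\le2n^2-n(n+3)/2+n(D+3)/2,
\]
and we conclude with \eqref{eq:planes}.
\end{proof}

\begin{theorem}\label{thm:det}
Consider complete and sound protocols of degree $D$ over $\K$.
\begin{enumerate}
\item[(i)] A protocol for the determinant satisfies
$\displaystyle\prod_{i=1}^k(h_i+1)-1\ge\frac{n(n+3)}{D(D+3)}$.
\item[(ii)] A non-interactive protocol for non-singularity, and hence one for the
rank, satisfies $\displaystyle h_1\ge\frac{n(n-D)}{D(D+3)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), combine Lemma~\ref{lem:cell}(ii) with Proposition~\ref{prop:det}(i). For
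(ii), apply Lemma~\ref{lem:cell}(i) with $R=\mathrm{GL}_n(\K)$. The cell meets $R$,
so by soundness $\pi$ claims non-singularity and the whole cell lies in $R$.
Proposition~\ref{prop:det}(ii) applies.
\end{proof}

Part (ii) does need non-interactivity. If Victor first sends a random vector $b$,
then a solution of $Aw=b$ certifies non-singularity~\cite{DK14}. By part~(i), an
initial challenge gives no such saving for the value of the determinant.

\begin{corollary}\label{cor:two}
Consider a complete and sound protocol of degree $1$ over $\K$ for the determinant
or the minimal polynomial. If Peggy speaks once, she sends at least $n(n+3)/4$
elements. If she speaks twice, she sends at least $n$.
\end{corollary}
\begin{proof}
For $D=1$ both theorems give the bound $n(n+3)/4$. With two messages,
\[
h_1+h_2+2\ge2\sqrt{(h_1+1)(h_2+1)}\ge\sqrt{n^2+3n+4}>n+1.\qedhere
\]
\end{proof}

The determinant protocol of~\cite[\S7]{DKTV16} has degree $1$ and two Prover
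messages, and it communicates about $5n$ elements.

The propositions also apply when the certificate is a string of bits that Victor
processes in an arbitrary way, and when only matrices with entries in a finite set
have to be certified. In the next statement, $\G_\pi$ stands for all the identities
that a perfectly complete Victor might test after reading~$\pi$.

\begin{corollary}\label{cor:bits}
To each $\pi\in\{0,1\}^b$ attach a claim and a set $\G_\pi$ of polynomials of degree
at most $D$, such that the claim holds at all their common zeros in $M_n$. Let
$F\subset\K$ be a finite set with $|F|\ge D$, for instance a subfield. Suppose that
a fraction $\theta>0$ of the matrices of $F^{n\times n}$ are non-singular and are
common zeros of some $\G_\pi$. Then
\[
b\ge\kappa\log_2(|F|/D)-\log_2(1/\theta),
\]
where $\kappa$ is $\kappa_{\mathrm{min}}$, $\kappa_{\det}$ or $\kappa_{\mathrm{ns}}$
according as the claims concern the minimal polynomial, the determinant or
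non-singularity.
\end{corollary}
\begin{proof}
The zero set $X$ of some $\G_\pi$ contains at least $\theta2^{-b}|F|^{n^2}$
non-singular matrices of $F^{n\times n}$. It is a strict cell, so its codimension
$m$ is at least $\kappa$. Taking $m$ generic linear combinations of $\G_\pi$, we
enclose $X$ in a variety of pure codimension $m$. By B\'ezout's
inequality~\cite{Hei83}, this variety has degree at most $D^m$.

An irreducible variety of dimension $e$ and degree $\delta$ has at most
$\delta|F|^e$ points with coordinates in $F$: slice it along a non-constant
coordinate and use induction on $e$. Therefore
$\theta2^{-b}\le(D/|F|)^m\le(D/|F|)^\kappa$.
\end{proof}

\section{Determinant and rank with first order soundness}\label{sec:first}

Passing from lines to planes lost a factor of about $D$. We now recover it, under
an additional hypothesis. Let $\K[\epsilon]$, with $\epsilon^2=0$, be the ring of
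dual numbers.

\begin{definition}\label{def:first}
A non-interactive protocol is \emph{sound to first order} if the following holds
for every accepted pair $(A,\pi)$ and every $E\in M_n$. If each $g\in\G$ that
vanishes at $(A,\pi)$ also vanishes at $(A+\epsilon E,\pi)$, then the claim is true
of $A+\epsilon E$. For the determinant this means that $\det(A+\epsilon E)$ is the
claimed value. For rank $r$ it means that the minors of order $r+1$ of
$A+\epsilon E$ vanish.
\end{definition}

This is automatic when the claim follows from Victor's tests by an argument that is
valid over local rings. We will see that it makes the inverse of $A$, or a basis of
its kernel, a polynomial of degree less than $D$ on a large variety. The next lemma
limits the size of such a variety.

\begin{lemma}\label{lem:kernel}
Let $1\le c<n$, and write $A'$ for the first $n-c$ rows of $A$. Let $P$ be an
$n\times c$ matrix of polynomials of degree at most $d$ in the entries of $A$. Let
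$Z\subseteq M_n$ be irreducible and locally closed. If $P(A)$ has rank $c$ and
$A'P(A)=0$ for all $A\in Z$, then
\[
\codim Z\ \ge\ c\,(n-c-cd).
\]
\end{lemma}

We degenerate $Z$ to a variety that is stable under triangular matrices, which is a
classical device~\cite{Har66}. That variety contains explicit curves along which $A$
is linear while the kernel has large degree.

\begin{proof}
Let $m=\dim Z$ and $e=cd$. We may assume $m\ge1$. Consider
\[
\mathcal I=\{([A:t],K)\in\PP(M_n\oplus\K)\times\mathrm{Gr}(c,n)\ :\ A'K=0\}.
\]
Its fibers over the Grassmannian have dimension $n^2-c(n-c)$. The group $G$ of
invertible upper triangular matrices acts on $\mathcal I$ by
$U\cdot([A:t],K)=([AU^{-1}:t],UK)$. Let $\OO(a,b)$ be the line bundle that has degree
$a$ on the first factor and is the $b$-th power of the Pl\"ucker bundle on the
second. Thus $\OO(0,-1)$ has fiber $\bigwedge^cK\subset\bigwedge^c\K^n$.

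\smallskip\noindent\emph{A line bundle with many sections.}
Let $\widetilde Z\subseteq\mathcal I$ be the closure of the set of points
$([A:1],\operatorname{im}P(A))$ with $A\in Z$. The maximal minors of $P$, homogenized
to degree $e$, form a section $p$ of $\OO(e,0)\otimes\bigwedge^c\K^n$. At the points
just described, $p$ is non-zero and lies in the subbundle $\OO(e,-1)$. So $p$ is a
non-zero section of $\OO(e,-1)$ on $\widetilde Z$. Put $\mathcal M=\OO(2e+1,-2)$.
Multiplying $p^{2\ell}$ by the forms of degree $\ell$ in $(A,t)$ shows that, as
$\ell$ grows,
\begin{equation}\label{eq:big}
\dim H^0(\widetilde Z,\mathcal M^{\ell})=\Omega(\ell^m).
\end{equation}

\smallskip\noindent\emph{Degeneration.}
In the Hilbert scheme of $\mathcal I$, the closure of the $G$-orbit of
$\widetilde Z$ is projective. By Borel's fixed point theorem it contains a
$G$-stable subscheme $Z_0$, which again has dimension $m$. The dimension of
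$H^0(\mathcal M^\ell)$ is constant on the orbit and is upper
semicontinuous~\cite[III.12.8]{Har77}. So \eqref{eq:big} holds for $Z_0$ as well.

The sheaf $\OO_{Z_0}$ has a finite filtration whose quotients are ideal sheaves on
integral closed subschemes of $Z_0$~\cite{Stacks}. Those of dimension less than $m$
contribute $O(\ell^{m-1})$ sections. Hence, for some $\ell\ge1$, the bundle
$\mathcal M^\ell$ has a non-zero section $s$ on a reduced irreducible component $Y$
of $Z_0$ of dimension $m$. Since $G$ is connected, $Y$ is $G$-stable.

\smallskip\noindent\emph{A curve in $Y$.}
Let $V_j$ be the span of the first $j$ coordinate vectors. Let $j$ be the least index
such that $K\subseteq V_j$ at all points of $Y$. Then
\begin{equation}\label{eq:schubert}
m\le c(j-c)+n^2-c(n-c)=n^2-c(n-j).
\end{equation}
As $Y$ is irreducible, it has a point $([A:t],K)$ at which $s\ne0$ and
$K\not\subseteq V_{j-1}$. Let $J$ be the upper triangular nilpotent Jordan block, so
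that $JV_j=V_{j-1}$. Letting $(I_n-\tau J)^{-1}\in G$ act on this point gives
\[
\gamma(\tau)=\bigl([A(I_n-\tau J):t],\ (I_n-\tau J)^{-1}K\bigr),
\]
which extends to a morphism $\gamma:\PP^1\to Y$. Its first coordinate has degree at
most $1$. In homogeneous coordinates $(\sigma:\tau)$, its second coordinate is the
kernel of
\[
V_j\otimes\OO\longrightarrow(V_j/K)\otimes\OO(1),\qquad
x\longmapsto(\sigma I_n-\tau J)x \bmod K .
\]
This map is clearly onto where $\sigma\ne0$. It is onto at $\sigma=0$ because
$JV_j+K=V_j$. Its kernel is therefore a subbundle of degree $-(j-c)$, and the second
coordinate of $\gamma$ has Pl\"ucker degree $j-c$.

The section $\gamma^*s$ is non-zero, so
\[
0\le\deg\gamma^*\mathcal M\le2e+1-2(j-c).
\]
Thus $j\le c+e$, and \eqref{eq:schubert} gives $n^2-m\ge c(n-c-e)$.
\end{proof}

\begin{theorem}\label{thm:first}
Consider a complete and sound non-interactive protocol of degree $D$ over $\K$, for
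the determinant or for the rank. If it is sound to first order, then the length $h$
of its certificate satisfies
\[
h\ \ge\ \frac{n^2-(D+2)^2}{8(D+2)} .
\]
\end{theorem}
\begin{proof}
Put $\delta=D+2$. We may assume $\delta<n$. Let $c$ be an integer nearest to
$n/(2\delta)$, so that $1\le c<n$. For the determinant let $R=\mathrm{GL}_n(\K)$. For
the rank let $R$ be the set of matrices of rank $n-c$, which has codimension $c^2$.
Lemma~\ref{lem:cell}(i) provides a message $\pi$ and a cell, and by soundness this
cell lies in $R$. Let $X$ be the smooth locus of a component of largest dimension.
Its codimension is $\kappa\le h+c^2$.

Define the matrix $\nabla g(A)$ by
$g(A+\epsilon E)=g(A)+\epsilon\tr(\nabla g(A)E)$. For $A\in X$, let $N(A)$ be the
span of the $\nabla g(A)$, where $g$ runs over the equations of the cell. These
equations vanish on $X$, so $\dim N(A)\le\kappa$. First order soundness says that
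the claim holds for $A+\epsilon E$ whenever $E$ is orthogonal to $N(A)$ for the
trace pairing.

We show that, after replacing $X$ by a dense open subset, there are a regular matrix
function $M(A)\in N(A)$ and a constant $n\times c$ matrix $C$ such that
\begin{equation}\label{eq:MC}
\operatorname{rank}M(A)C=c\quad\text{and}\quad A'M(A)C=0\qquad(A\in X).
\end{equation}
\begin{itemize}
\item For the determinant,
$\det(A+\epsilon E)=\det(A)\,(1+\epsilon\tr(A^{-1}E))$. Hence $A^{-1}\in N(A)$. Take
$M(A)=A^{-1}$, and let $C$ be the last $c$ columns of $I_n$.
\item For the rank, the minors of order $n-c+1$ of $A+\epsilon E$ vanish if and only
if $y^TEx=0$ whenever $Ax=0$ and $y^TA=0$. This is seen by reducing $A$ to diagonal
form. Hence all such $xy^T$ lie in $N(A)$. Take $M=\sum_{i=1}^cx_iy_i^T$, where the
$x_i$ and the $y_i$ are bases of the right and left kernels of $A$ over the function
field $\K(X)$. Let $C$ select $c$ independent columns of $M$.
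\end{itemize}

Now choose equations $g_1,\dots,g_s$ of the cell, with $s\le\kappa$, whose gradients
form a basis of $N(A)$ at the generic point of $X$. Shrinking $X$ again, we can write
$M=\sum_j\lambda_j\nabla g_j$ with regular functions $\lambda_j$. Let $Z$ be a
component of a non-empty fiber $\{\lambda=\lambda^0\}$ of $\lambda:X\to\K^s$. Then
$\codim Z\le2\kappa$. On $Z$, the matrix $MC$ agrees with
\[
P=\sum_{j=1}^s\lambda^0_j\,(\nabla g_j)\,C,
\]
whose entries are polynomials of degree at most $D-1$. By \eqref{eq:MC} and
Lemma~\ref{lem:kernel}, $2(h+c^2)\ge c(n-cD)$. Therefore
\[
2h\ \ge\ c(n-c\delta)\ =\ \frac{n^2}{4\delta}-\delta\Bigl(c-\frac n{2\delta}\Bigr)^2
\ \ge\ \frac{n^2}{4\delta}-\frac\delta4 .\qedhere
\]
\end{proof}

\section{A matching certificate, and the cost of verification}\label{sec:upper}

It remains to check that the known upper bound lies inside our model.
Figure~\ref{fig:upper} is a rearrangement of the checkpoint certificate
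of~\cite[\S3]{DKT16}. It uses the preconditioner $\Gamma(s,t)$ of~\cite{DKTV16}, which
has at most $2n$ non-zero entries and determinant $t^n+s$. By~\cite[\S7]{DKTV16}, for
every non-singular $A$ there are $s,t\in\K$ with $t^n+s\ne0$ such that the sequence
$e_1^T(A\Gamma(s,t))^ie_1$ has a minimal generator of degree $n$. For a singular $A$,
Peggy sends a non-zero kernel vector instead.

\begin{figure}[ht]
\centering
\begin{tabular}{|r@{\ }p{0.29\textwidth}cp{0.47\textwidth}|}
\hline
&\emph{Prover}&&\emph{Verifier}\\ \hline
1.&$s,t$, with $B=A\Gamma(s,t)$;&&\\
&$a_i=e_1^TB^ie_1$, $0\le i<mQ$;&$\longrightarrow$&Checks $t^n+s\ne0$; sets $w_0=e_1$.\\
&$w_j=B^{jQ}e_1$, $1\le j\le m$.&&\\
2.&&&Samples $r_0,\dots,r_{m-1}\in S$; forms $x=\sum_jr_jw_j$ and $Bx,\dots,B^Qx$.\\
3.&&&Checks $B^Qx\checks\sum_jr_jw_{j+1}$, and
$e_1^TB^ix\checks\sum_jr_ja_{jQ+i}$ for $0\le i<Q$.\\
4.&&&Computes the minimal generator $f$ of $a_0,\dots,a_{2n-1}$; checks
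$\deg f\checks n$.\\
5.&&&Returns $(-1)^nf(0)/(t^n+s)$.\\ \hline
\end{tabular}
\caption{Non-interactive determinant certificate, with $m=\lceil2n/Q\rceil$}
\label{fig:upper}
\end{figure}

\begin{proposition}\label{prop:upper}
For $1\le Q\le n$, this certificate for the determinant is complete, sound, and sound
to first order. It has $O(n^2/Q)$ elements. Victor is linear, and he performs at most
$Q$ products by $A$ and $O(nQ+n^2/Q)+n^{1+o(1)}$ other operations.
\end{proposition}
\begin{proof}
Completeness and the costs are read off the figure, with a fast Euclidean algorithm
in Step~4. The coefficients of the $r_j$ in Step~3 are the identities
$B^Qw_j=w_{j+1}$ and $e_1^TB^iw_j=a_{jQ+i}$. If one of them fails, Victor notices
with probability at least $1-1/|S|$. If they all hold, then $a_i=e_1^TB^ie_1$ for
$i<2n$. Step~4 then shows that $f$ is the characteristic polynomial of $B$, and that
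the Hankel matrix $H_0=(a_{i+j})_{0\le i,j<n}$ is non-singular.

Suppose that the identities also hold for $\widehat B=(A+\epsilon E)\Gamma(s,t)$. Let
$U$ have rows $e_1^T\widehat B^i$ and let $W$ have columns $\widehat B^ie_1$, for
$0\le i<n$. Then $UW=H_0$ and $U\widehat BW=H_1$, where $H_1=(a_{i+j+1})$. So
$\det\widehat B=\det H_1/\det H_0=\det B$. In the singular case,
$(A+\epsilon E)w=0$ with $0\ne w\in\K^n$ implies $\det(A+\epsilon E)=0$.
\end{proof}

The same steps certify the generator of $(u^TA^iv)_{i\ge0}$ for any vectors $u,v$. If
Victor first sends random $u$ and $v$, this generator is the minimal polynomial with
probability at least $1-2n/|S|$~\cite[\S3]{DKTV16}. When the minimal polynomial has
degree $n$, Peggy can choose $u$ and $v$ herself. So for one Prover message,
Theorem~\ref{thm:minpoly} is tight up to a constant for every $D\le n$.

To compare running times, we charge Victor only for reading the $h$ elements of the
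certificate and for his $Q$ products.

\begin{corollary}\label{cor:time}
Consider a complete and sound non-interactive protocol over $\K$, with a linear Victor
who makes $Q\ge1$ products. Then $h+Q\mu$ is
\begin{enumerate}
\item[(i)] at least $n\sqrt\mu$ for the minimal polynomial;
\item[(ii)] $\Omega((n\mu)^{2/3})$ for the determinant and for the rank;
\item[(iii)] $\Omega(n\sqrt\mu)$ for the determinant and for the rank, if the protocol
is sound to first order.
\end{enumerate}
Part (i), and part (ii) for the determinant, also hold if a challenge precedes Peggy's
message.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:degree} the protocol has degree $Q$. In case (i),
Theorem~\ref{thm:minpoly} gives $hQ\ge n^2/4$, and $h+Q\mu\ge2\sqrt{hQ\mu}$. In the
other cases we may assume $Q+2\le n/2$, since otherwise $Q\mu=\Omega(n\mu)$.
Theorem~\ref{thm:det} then gives $hQ^2=\Omega(n^2)$, and
$h+Q\mu\ge(hQ^2\mu^2)^{1/3}$. Theorem~\ref{thm:first} gives $hQ=\Omega(n^2)$, and we
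conclude as in (i).
\end{proof}

Taking $Q=\lceil n/\sqrt\mu\rceil$ in Proposition~\ref{prop:upper} gives the cost
$O(n\sqrt\mu)$. Table~\ref{tab:recap} collects the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|c|}
\hline
&Minimal polynomial&Determinant&Rank\\ \hline\hline
Interactive~\cite{DKTV16,DK14}&$\mu+O(n)$&$\mu+O(n)$&$2\mu+n^{1+o(1)}$\\ \hline
Non-interactive~\cite{DKT16}&$O(n\sqrt\mu)^\dagger$&$O(n\sqrt\mu)$&\\
Lower bound&$n\sqrt\mu$&$\Omega((n\mu)^{2/3})$&$\Omega((n\mu)^{2/3})$\\
\quad if sound to first order&&$\Omega(n\sqrt\mu)$&$\Omega(n\sqrt\mu)$\\ \hline
\end{tabular}
\caption{Verification costs for a linear Victor. The lower bounds concern
non-interactive protocols. The entry marked $\dagger$ assumes an initial challenge or
a minimal polynomial of degree $n$; the lower bound beneath it holds in both of these
settings.}
\label{tab:recap}
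\end{table}

\begin{remark}[What is not covered]
A little non-linearity does not help Victor. Under the hypotheses of
Lemma~\ref{lem:degree}, bound (i) becomes $n\sqrt{\mu/2^\Delta}$, so improving its
exponent requires $\Delta=\Omega(\log n)$. We prove no superlinear bound for Verifiers
of unrestricted degree. Nor do we cover protocols whose soundness rests on the
integrality or positivity of values, as in~\cite{WX26}.

For protocols that only have to handle matrices with $O(n)$ non-zero entries, no
superlinear bound in terms of $h$ and $D$ alone is possible. Peggy can send $A$ itself,
and Victor can check it in degree $1$ and redo the computation. Finally, we do not know
whether first order soundness can be dropped from Theorem~\ref{thm:first}.
\end{remark}

\end{document}
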